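# Sharp Signal Thresholds for Screening Interactions of Every Order in Sparse Gaussian Partially Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how weak an interaction in a partially linear model can be and still be selected. The errors and profiled predictors are normal, the latter with a well-conditioned covariance matrix. The index has dimension $L$, the nuisance functions have Hölder exponents at most one, and the number of active terms is bounded. For each fixed interaction order we prove a lower bound for all screening rules that keep at most $\sqrt p$ of the $p$ predictors, and we attain its order by a linear program. For Lipschitz nuisance functions, the threshold is the larger of $(\log p/n)^{1/2}$ and a second term. This term is $(\log^2p/n^4)^{1/(L+4)}$ for main effects and $(\log^2p/n^5)^{1/(L+4)}$ for second-order terms. Thus interactions can be polynomially easier to find than main effects. The general formula depends on the parity of the order.

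**Keywords:** Partially Linear Model, Interaction Terms, Screening Consistency, Minimax Lower Bound, Strong Heredity

## 1. Introduction

Every guarantee for interaction selection assumes that the nonzero coefficients are not too small. We ask how small they may be in the partially linear model of Engle et al. [2], with interactions up to a fixed order $K$:

$$Y=\sum_{k=1}^K\langle\Theta_k,X^{\otimes k}\rangle+m(U)+\varepsilon,\qquad X=G(U)+V. \tag{1}$$

Here $X\in\mathbb R^p$, the index $U$ lies in $[0,1]^L$, the functions $G$ and $m$ are unknown, and $V$ is the vector of profiled predictors. The symmetric tensor $\Theta_k$ holds the coefficients of order $k$.

Wang proved screening consistency for forward regression [3]. Liang, Wang and Tsai extended it to partially linear models [4], and Hao and Zhang to interactions [5]. Xia and Yan combined the two settings, with $K=2$ and Lipschitz nuisance functions [1]. They take $\log p=O(n^\xi)$, $O(n^{\xi_0})$ active terms, and coefficients at least of order $n^{-\xi_{min}}$. They state that their algorithms iPFST and iPFSM are screening consistent when $\xi+6\xi_0+12\xi_{min}$ is below $1$ and $1/2$, respectively, under further conditions on the smoother. Kozbur obtained sharp prediction rates for forward regression in linear models [6].

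The cost of rough nuisance functions is well studied for linear effects. Robins et al. proved a lower bound for the expected conditional covariance, with the same exponent as our case $k=1$, $p$ fixed [7]. Shen et al. found the corresponding rate for the error variance, using close pairs and bounded priors with normal moments [8]. Han, Ren and Zhu used pairwise differences in high-dimensional partially linear models [9]. Aronow and Lopatto compared mixtures on connected clusters of design points in variance estimation [10]. We use all three of these devices. Mackey, Syrgkanis and Zadik [11] and Jin, Mackey and Syrgkanis [12] showed that non-normal $V$ permits higher-order bias reduction for a linear coefficient, and that normal $V$ obstructs it.

These results do not give the signal strength needed to screen an interaction. In this paper we find it for every order, with normal $V$, separate smoothness exponents for $G$ and $m$, and the dependence on $\log p$. The bounds match in order for a bounded number of active terms, and in exponent for $n^{o(1)}$ active terms.

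In particular, take $K=2$, Lipschitz nuisance functions, normal $V$ and $n^{o(1)}$ active terms. Assume the heredity condition as printed in [1, (7)]: a second-order term is present if and only if its main effects are. The boundary for screening is then

$$\xi_{min}=\min\left\{\frac{1-\xi}{2},\ \frac{5-2\xi}{L+4}\right\}. \tag{2}$$

Under the usual one-directional heredity condition, the $5$ becomes a $4$. The lower bound covers iPFST and iPFSM with any smoother. The upper bound uses a different procedure, and we do not claim that forward selection attains it.

Section 2 describes that procedure. Section 3 states the conditions and results, Section 4 tabulates the exponents, and Section 5 contains the proofs.

## 2. Variable Selection Method

### 2.1. The Thresholds

Let the coordinates of $G$ be $\alpha$-Hölder and let $m$ be $\eta$-Hölder, where $\alpha,\eta\in(0,1]$. Put $\alpha_0=\min(\alpha,\eta)$ and

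$$e_k'=\begin{cases}0,&k\text{ odd},\\ \alpha_0,&k\text{ even},\end{cases}\qquad e_k=k\alpha+\eta-e_k'.$$

For $\ell>0$, which plays the role of $\log p$, define

$$\rho_k(n,\ell)=\max\left\{\sqrt{\frac{\ell}{n}},\ \left(\frac{\ell^{\,e_k}}{n^{2e_k+e_k'}}\right)^{1/(L+2e_k)}\right\}. \tag{3}$$

With $H=n^{-1/L}$, this is the minimum over $0<h\le H$ of

$$\max\left\{H^{e_k'}h^{e_k},\ \sqrt{\ell/(n^2h^L)}\right\}.$$

The first expression decreases with $k$, so $\rho_k$ is nonincreasing in $k$.

The two expressions are a bias and a stochastic error. A coefficient of order $k$ is measured by a product of $k+1$ factors, namely $k$ predictors and the response. An even number of these can be differenced across a pair of observations at distance $h$ without cancelling the signal. When $k$ is even, the remaining factor is compared with a third observation at distance $H$.

### 2.2. A Selection Algorithm Based on Close Triples

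Fix a target order $k$, a sparsity bound $s$ and $\ell\ge\log(2p)$. Write $\rho=\rho_k(n,\ell)$. A *clipped mean* is an average taken after each entry is truncated to $[-1/\rho,1/\rho]$. All tensor norms are entrywise.

**Step 1 (Triples).** Divide $[0,1]^L$ into cubes of side $H=1/\lfloor(n/4)^{1/L}\rfloor$. Divide these into subcubes of side $h=H/N_0$, where $N_0=\lfloor(n\rho^2/\ell)^{1/L}\rfloor$. Within each cube, group the observations into disjoint triples in sample order. Keep the triples whose first two members share a subcube, and split them into two halves.

For a quantity $F$ with values $F^{(1)},F^{(2)},F^{(3)}$ on a triple, put

$$\nabla^-F=F^{(1)}-F^{(2)},\qquad \nabla^+F=F^{(1)}+F^{(2)}-2F^{(3)}.$$

Also put $X^\pm=(X^{(1)}\pm X^{(2)})/2$.

**Step 2 (Instruments).** Let $\hat\Lambda$ be the clipped mean of $X^-(X^-)^T$ over the first half. Let $\mathrm{He}_i$ be the $i$th derivative tensor of $\exp(x^TX^--x^T\hat\Lambda x/2)$ at $x=0$. For $1\le i\le K$, define

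$$(I_i,\nabla_i)=\begin{cases}(\mathrm{He}_i,\ \nabla^-),&i\text{ odd},\\ (\mathrm{He}_i,\ \nabla^+),&i\text{ even},\ \eta\le\alpha,\\ (\mathrm{He}_{i-1}\otimes(X^+-X^{(3)}),\ \nabla^-),&i\text{ even},\ \eta>\alpha.\end{cases}$$

Let $\hat y_i$ and $\hat A_{ij}$ be the clipped means of $I_i\nabla_iY$ and $I_i\otimes\nabla_i(X^{\otimes j})$ over the second half.

**Step 3 (Linear program).** Put

$$b_j=H^{e_j'}h^{e_j},\qquad A=C_2s,\qquad \omega_j=\min(A^{-j}/b_j,\ A^j/\rho).$$

As in the Dantzig selector [13], let $(\hat\Theta_j)$ minimize $\sum_j\omega_j\|B_j\|_1$ over symmetric tensors subject to

$$\Big\|\hat y_i-\sum_j\hat A_{ij}B_j\Big\|_\infty\le C_1s^2(b_i+\rho),\qquad 1\le i\le K. \tag{4}$$

Here $C_1,C_2$ are sufficiently large constants. Terms of order $k$ are selected by thresholding $\hat\Theta_k$.

## 3. Asymptotic Properties of Variable Selection

Let $\mathcal H^a$ be the class of functions on $[0,1]^L$ with $|f|\le1$ and $|f(u)-f(v)|\le|u-v|^a$. We observe $n$ independent copies of $(U,X,Y)$ from (1), under the following conditions.

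(C1) $U,V,\varepsilon$ are independent, $V\sim N(0,\Sigma)$, and $\varepsilon\sim N(0,\sigma^2)$ with $\sigma\le1$. The law of $U$ is arbitrary.

(C2) The eigenvalues of $\Sigma$ lie in $[1/\tau,\tau]$ for a fixed $\tau\ge1$.

(C3) Every coordinate of $G$ lies in $\mathcal H^\alpha$, and $m\in\mathcal H^\eta$.

(C4) The tensors $\Theta_1,\dots,\Theta_K$ have at most $s$ nonzero entries in total, each at most $1$ in absolute value.

We first bound the error of the algorithm. It uses $\alpha,\eta,\tau$ and $s$, but not $\Sigma$ or the law of $U$.

**Theorem 1.** There are $c,C>0$, depending only on $K,L,\alpha,\eta,\tau$, with the following property. Suppose that (C1)–(C4) hold, $\ell\ge\log(2p)$, and $s^{2K+1}\{\rho_k(n,\ell)+n^{-\alpha/L}\}\le c$. Then, with probability at least $1-C\exp(-\ell)$,

$$\|\hat\Theta_k-\Theta_k\|_1\le Cs^{2K+3}\rho_k(n,\ell).$$

Our main result is that any fixed polynomial of degree $k$ can be hidden below this threshold. Fix such a polynomial $q$ in $t$ variables, with $q(0)=0$. Let $\mathcal F(\delta q)$ consist of the models satisfying (C1) and (C3) with $U$ uniform, $\Sigma=I$, $\sigma=1$, and parametric part $\delta q(X_{\mathcal A})$ for some $t$-tuple $\mathcal A$ of distinct predictors.

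**Theorem 2.** (a) Suppose that $\ell=\log(p/D)\to\infty$, $\ell\le n$, and $0<\delta=o(\rho_k(n,\ell))$. Every rule $\hat{\mathcal M}$ that selects at most $D\ge1$ predictors satisfies

$$\inf_{\mathcal F(\delta q)}P(\hat{\mathcal M}\cap\mathcal A\ne\varnothing)\to0 .$$

(b) Suppose that $p\ge t$ and $0<\delta=o(\rho_k(n,1))$. For any test of $\mathcal F(\delta q)$ against $\mathcal F(-\delta q)$, the two worst-case error probabilities have sum at least $1-o(1)$.

Next we express these results in the parameters of [1]. *Strong heredity* means that a monomial is present only if all its variables have nonzero main effects. *Complete heredity* adds the converse for all monomials of degree at most $K$. For $K=2$ it is [1, (7)].

**Corollary 1.** Assume (C1)–(C4) with $K\le s=n^{o(1)}$. Let $p\to\infty$ and $\log p=n^{\xi+o(1)}$, where $0\le\xi<1$. Suppose that all nonzero entries are at least $n^{-\xi_{min}}$ in absolute value, and put

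$$\xi_k^*=\min\left\{\frac{1-\xi}2,\ \frac{(2-\xi)e_k+e_k'}{L+2e_k}\right\}.$$

(a) If $\xi_{min}<\xi_k^*$, the terms of order $k$ can be recovered exactly with probability tending to one, uniformly over the models.

(b) If $\xi_{min}>\xi_k^*$, every rule keeping at most $\sqrt p$ predictors misses all active predictors with probability tending to one along some sequence of strongly hereditary models of degree $k$.

(c) In the sense of (a) and (b), the critical exponent for the whole model is $\xi_K^*$ under complete heredity and $\xi_1^*$ under strong heredity.

Finally, we record the consequence for estimation.

**Corollary 2.** Under (C1)–(C4) with $p$ and $s\ge1$ fixed, the minimax error for $\Theta_k$ at any fixed confidence level in $(1/2,1)$ has order

$$\max\left\{n^{-1/2},\ n^{-(2e_k+e_k')/(L+2e_k)}\right\}.$$

It has order $n^{-1/2}$ exactly when $k\alpha+\eta\ge L/2$.

## 4. Numerical Comparison

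Table 1 gives exact values from Corollary 1; no simulation is involved.

**Table 1.** *Critical values of $\xi_{min}$ for $\alpha=\eta=1$.*

| $\xi$ | $L$ | $k=1$ | $k=2$ | $k=3$ | $k=4$ |
|---|---|---|---|---|---|
| 0 | $\le4$ | 1/2 | 1/2 | 1/2 | 1/2 |
| 0 | 6 | 2/5 | 1/2 | 1/2 | 1/2 |
| 0 | 8 | 1/3 | 5/12 | 1/2 | 1/2 |
| 0 | 12 | 1/4 | 5/16 | 2/5 | 9/20 |
| 1/2 | 12 | 3/16 | 1/4 | 1/4 | 1/4 |
| 1/2 | 24 | 3/28 | 1/7 | 3/16 | 7/32 |

At $\xi_0=0$, the condition for iPFST in [1] is $\xi_{min}<(1-\xi)/12$. In the setting of (2) with $L\le6$, the best possible denominator is $2$. On the other hand, (2) tends to zero as $L$ grows, so no positive exponent works for all $L$.

## 5. Proof of Theorems

We begin with three lemmas that construct the prior for Theorem 2. Their constants depend only on $L,\alpha,\eta$ and $q$.

Put $M_0=\lceil6L/\alpha_0\rceil$, $M_1=2kM_0$ and $M=kM_1$. The sign $\equiv$ denotes equality of Taylor coefficients at zero through total degree $M$. We abbreviate cumulant generating function to cgf. Fix a smooth $\psi:[0,\infty)\to[0,1]$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

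A *configuration* is a list of distinct points $u_1,\dots,u_N\in\mathbb R^L$. For a function $z$ and a kernel $\kappa$ with $d$ arguments, write

$$\lambda(z)=\sum_i\lambda_iz(u_i),\qquad \kappa[\lambda^1,\dots,\lambda^d]=\sum_{i_1,\dots,i_d}\kappa(u_{i_1},\dots,u_{i_d})\lambda^1_{i_1}\cdots\lambda^d_{i_d}.$$

The cgf of random functions $z_1,\dots,z_d$ is $\log E\exp\sum_l\lambda^l(z_l)$. We use the following terms.

- A function is *$r$-smooth* if its derivatives of each order $j\ge0$ are bounded by $C_jr^{-j}$. Its $a$-Hölder constant is then at most $Cr^{-a}$ for $0<a\le1$.
- An *$r$-kernel* is an $r$-smooth kernel that vanishes when its arguments have diameter above $Cr$.
- Random functions are *$r$-local* if they are built from independent random variables attached to points of $\mathbb R^L$, and their values at $u$ use only those within $Cr$ of $u$.
- An *$r$-field* is an $r$-local random function with $r$-smooth realizations.

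For $x=(x_1,\dots,x_d)$ put $S_j=\sum_{a<b}|x_a-x_b|^j$ and $\Delta(x)=(S_4/S_2)^{1/2}$, with $\Delta=0$ when all arguments coincide. Then $\operatorname{diam}(x)/d\le\Delta(x)\le\operatorname{diam}(x)$, and $\psi(\Delta/r)$ is an $r$-kernel. If $x$ consists of $i$ copies of $u$ and $d-i$ copies of $v\ne u$, with $0<i<d$, then

$$\Delta(x)=|u-v|,\qquad S_2^2/S_4=i(d-i). \tag{5}$$

**Lemma 1.** Let $\mathcal K$ be a family of $r$-kernels with $d$ arguments, $2\le d\le M$, and common constants. There are positive semidefinite $r$-kernels $Q_1,\dots,Q_d$, each constant on the diagonal, such that every $\kappa\in\mathcal K$ admits $r$-fields $z_1,\dots,z_d$ with

$$\mathrm{cgf}\equiv\sum_lQ_l[\lambda^l,\lambda^l]+\kappa[\lambda^1,\dots,\lambda^d]$$

on every configuration. The values at $u$ depend measurably on $\kappa$, and only through its restriction to points within $Cr$ of $u$.

*Proof.* The product Gauss–Hermite rule with $M+1$ nodes per coordinate has positive weights. It reproduces all standard normal moments with each exponent at most $M$. The linear map from weights to these moments is invertible, being a tensor power of a Vandermonde matrix. We may therefore perturb the weights. For $|c|\le c_*$, with $c_*>0$ small, this gives a bounded random vector $T\in\mathbb R^d$ whose law is continuous in $c$ and whose cgf is $\equiv|x|^2/2+cx_1\cdots x_d$.

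Rescale so that $r=1$, and take a smooth compactly supported partition of unity $\sum_{a\in\mathbb Z^L}\chi(u-a)=1$. The kernel $\chi(x_1-a)\kappa(x)$ is supported where all $|x_l-a|\le C$. Expand it in a real Fourier series on a larger cube, and multiply by a fixed cutoff in each argument. This gives

$$\kappa(x)=\sum_{a,\mathbf j}c_{a,\mathbf j}\prod_{l=1}^d\phi_{j_l}(x_l-a),$$

where the $\phi_j$ are trigonometric functions times the cutoff. Integration by parts gives $|c_{a,\mathbf j}|\le c_*v_{\mathbf j}^d$. Here $v_{\mathbf j}>0$ decays faster than every power and does not depend on $a$ or $\kappa$.

Take independent vectors $T_{a,\mathbf j}$ with parameters $c_{a,\mathbf j}/v_{\mathbf j}^d$, and set

$$z_l(u)=\sum_{a,\mathbf j}v_{\mathbf j}T_{a,\mathbf j,l}\,\phi_{j_l}(u-a).$$

The series converges uniformly with all derivatives, and cumulants add. This proves everything except constancy on the diagonal. To obtain that, add to $z_l$ the independent field

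$$\left(\frac{C'-2Q_l(u,u)}{\sum_a\chi(u-a)^2}\right)^{1/2}\sum_aT'_{a,l}\,\chi(u-a),$$

where $C'>1+2\sup|Q_l|$ and the $T'_{a,l}$ are independent and bounded with standard normal moments through order $M$. ∎

For the next two lemmas let $0<h\le H\le1$ and $0<\gamma\le1$, and put

$$\delta=\gamma^{k+1}H^{e_k'}h^{e_k},\qquad r_j=2^jh,\qquad R_j=2^{-3j/2}H. \tag{6}$$

Let $J$ be the largest $j\ge0$ with $r_j\le R_j$, so that $R_J\le2^{5/2}r_J$. For a sufficiently large constant $C_*$, call a configuration *bad* if it contains either of the following *witnesses*:

- two points within $C_*h$ of each other;
- for some $0\le j\le J$, two points within $C_*r_j$ of each other and a third point within $C_*R_j$ of the first.

All other configurations are *good*.

**Lemma 2.** Put $\alpha_1=\dots=\alpha_k=\alpha$ and $\alpha_{k+1}=\eta$. There are $H$-local random functions $z_1,\dots,z_{k+1}$ such that each $z_l$ is $h$-smooth, is bounded by $C\gamma H^{\alpha_l}$, and has $\alpha_l$-Hölder constant at most $C\gamma$, and

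$$\mathrm{cgf}\equiv\sum_lQ_l[\lambda^l,\lambda^l]+\delta\sum_i\lambda_i^1\cdots\lambda_i^{k+1}+\mathrm{Rem}.$$

The $Q_l$ are positive semidefinite, are bounded by $CH^{2\alpha_l}$, and vanish at distances above $CH$. The polynomial $\mathrm{Rem}$ is zero on good configurations. On every configuration, its monomials that involve $\lambda^{k+1}$ have coefficients $O(\delta)$.

*Proof.* If $k$ is odd, apply Lemma 1 to $\psi(\Delta/h)$ with $k+1$ arguments, and multiply the $l$th field by $\gamma h^{\alpha_l}$.

Let $k$ be even, and put $\gamma_j=\gamma2^{-j\alpha_0/(2k+2)}$. Since $e_k\ge2\alpha_0$, for all $j\le J$ and all $l$,

$$\gamma_jR_j^{\alpha_l}\prod_{l'\ne l}\big(\gamma_jr_j^{\alpha_{l'}}\big)\ge\gamma_j^{k+1}R_j^{\alpha_0}r_j^{e_k}\ge\delta. \tag{7}$$

Define

$$\pi_i=\frac1{k+1}\left(1-\frac{(-1)^i}{\binom ki}\right),\qquad 0\le i\le k.$$

Because $k$ is even,

$$\pi_0=\pi_k=0,\qquad \pi_i=\pi_{k-i},\qquad i\pi_{i-1}+(k+1-i)\pi_i=1\quad(1\le i\le k). \tag{8}$$

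By the symmetry, some polynomial $\Pi$ satisfies $\Pi(i(k-i))=\pi_i$ for all $i$. For $1\le j\le J$ define the $r_j$-kernel with $k$ arguments

$$c_j=\{\psi(\Delta/r_j)-\psi(\Delta/r_{j-1})\}\,\Pi(S_2^2/S_4).$$

It is zero unless $r_j/2\le\Delta\le2r_j$. The functions $z_l$ are sums of the following independent pieces.

*The top piece.* Apply Lemma 1 to $\psi(\Delta/r_J)$ with $k+1$ arguments. Multiply the fields by positive numbers with product $\delta$, the $l$th being at most $C\gamma_Jr_J^{\alpha_l}$. This is possible by (7).

*The piece $(j,l)$, for $1\le j\le J$ and $1\le l\le k+1$.* Lemma 1 gives $R_j$-fields $\zeta,\theta$ for the kernel $\Psi_j(u,v)=\psi(|u-v|/(2R_j))$. Denote the quadratic kernel of $\theta$ by $Q_\theta$.

As $\theta$ ranges over its realizations, the functions $-c_j(x)\theta(x_1)$ form a family of $r_j$-kernels. Conditionally on $(\zeta,\theta)$, let $(y_{l'})_{l'\ne l}$ be the fields that Lemma 1 gives for this family. Their quadratic kernels do not depend on $\theta$. Their multilinear term has the form $\nu(\theta)$, where $\nu\in\mathbb R^N$ is multilinear in $(\lambda^{l'})_{l'\ne l}$. Place $\zeta$ in position $l$ and average over $(\zeta,\theta)$. Apart from quadratic terms in the separate $\lambda$'s, the resulting cgf is

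$$\equiv\Psi_j[\lambda^l,\nu]+Q_\theta[\nu,\nu].$$

The last term has the kernel $c_j(x)c_j(x')Q_\theta(x_1,x_1')$, with $2k$ arguments. Its product with $-\psi(|x_1-x_1'|/(2kr_j))$ is an $r_j$-kernel. Apply Lemma 1 independently to this product, and add the $2k$ fields to the corresponding $y_{l'}$, two to each.

The part of $Q_\theta[\nu,\nu]$ left uncancelled is nonzero only if two things hold: $x$ contains a point different from $x_1$ and within $2kr_j$ of it, and $2kr_j<|x_1-x_1'|\le CR_j$. These three points are distinct and form a witness. So this part vanishes on good configurations.

Now multiply $\zeta$ by $a=\gamma_jR_j^{\alpha_l}$. Multiply the $y_{l'}$ by positive numbers at most $\gamma_jr_j^{\alpha_{l'}}$ whose product is $F=\delta/a$, as (7) allows. The uncancelled part then has coefficients $O(F^2)$. If $l=k+1$, it does not involve $\lambda^{k+1}$. If $l\le k$, then $F\le\gamma_j^2r_j^\alpha\le\gamma_ja$, so $F^2\le\gamma_j\delta$, which is summable in $j$.

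*The sum.* The bounds on $z_l$ and $Q_l$ follow from $\sum_j\gamma_j\le C\gamma$. The multilinear term of the cgf has kernel $\delta\kappa$, where

$$\kappa(x)=\psi(\Delta(x)/r_J)-\sum_{j=1}^J\sum_{l=1}^{k+1}c_j(x^{(l)})\,\Psi_j(x_l,x^{(l)}_1)$$

and $x^{(l)}$ is $x$ with its $l$th argument deleted. For each $l$ at most three values of $j$ contribute, so $\kappa$ is bounded. There are three cases.

- If all arguments coincide, then $\kappa=1$.
- Suppose that there are exactly two distinct arguments $u,v$. Then $\Psi_j=1$ whenever $c_j\ne0$. By (5) and (8), the sum over $l$ is $\psi(|u-v|/r_j)-\psi(|u-v|/r_{j-1})$. The sum over $j$ telescopes, leaving $\kappa=\psi(|u-v|/h)$. This is zero on good configurations.
- If there are at least three distinct arguments, any nonzero term exhibits a witness.

This proves the lemma. ∎

**Lemma 3.** Let $\gamma$ be a sufficiently small constant. There is an $H$-local random pair $(G,m)\in(\mathcal H^\alpha)^t\times\mathcal H^\eta$, bounded by $CH^{\alpha_0}$. There is also a positive semidefinite kernel $B$, bounded by $CH^{2\alpha_0}$ and vanishing at distances above $CH$, such that the following holds.

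On a configuration, let $P$ be the law of

$$X_i=G(u_i)+V_i,\qquad Y_i=\delta q(X_i)+m(u_i)+\varepsilon_i\qquad(1\le i\le N),$$

with independent standard normal noises, averaged over $(G,m)$. Let $P^0=P_X\otimes N(0,I+B)$, where $P_X$ is the marginal law of $(X_i)$. Then the moments of $P$ and $P^0$ through order $M_1$ differ by $O(\delta)$. They are equal if the configuration is good.

*Proof.* Let $q^*$ be the part of $q$ of degree $k$. For $w_0,\dots,w_t\in[1,2]$ and $\lambda\in\mathbb R^t$, write $w\lambda=(w_1\lambda_1,\dots,w_t\lambda_t)$.

*One observation.* Consider a formal random vector $(W,Z)$, meaning a linear expectation functional on polynomials, with cgf

$$\tfrac12\sum_cw_c\lambda_c^2+\tfrac12w_0\mu^2+\delta\mu\,q^*(w\lambda). \tag{9}$$

We claim that, for $g\in\mathbb R^t$, the cgf of $(W,Z-\delta q(g+W))$ is

$$\tfrac12\sum_cw_c\lambda_c^2+\tfrac12w_0\mu^2+\sum_{j\ge1}\ \sum_{|\mathbf i|\le(k-1)j}\delta^jP_{\mathbf ij}(g,w)\lambda^{\mathbf i}\mu^j \tag{10}$$

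for fixed polynomials $P_{\mathbf ij}$.

The coefficient of $\mu$ is $\delta\{q^*(w\lambda)-Eq(g+W+w\lambda)\}$, which has degree at most $k-1$ in $\lambda$.

For $j\ge2$ we use the algebraic identity of Leonov and Shiryaev [14]. It writes a joint cumulant of products as a sum of products of cumulants, over those partitions of the factors that connect all the products. Take $i$ coordinates of $W$, $j_1$ copies of $Z$, and $j_2=j-j_1$ nonconstant monomials from $\delta q(g+W)$. A block $\{Z,Z\}$ connects to nothing else, so it contributes only $w_0\mu^2/2$. Every other contributing partition has $j_1$ blocks of size $k+1$ and some number $n_2$ of pairs of $W$'s. It carries the factor $\delta^j$. Counting the $W$'s and using connectedness give, respectively,

$$kj_1+2n_2\le i+kj_2,\qquad kj_1+n_2\ge i+j-1.$$

Hence $i\le(k-2)j+2\le(k-1)j$, which proves (10).

*Cancelling the last term of (9).* For each monomial $c\,x_{c_1}\cdots x_{c_k}$ of $q^*$, take an independent copy of the functions in Lemma 2. Add $z_l$ to $g_{c_l}$ for $l\le k$, and add $-c\,w_{c_1}\cdots w_{c_k}z_{k+1}$ to $f$. This defines random functions $(g,f)$, and $g$ does not depend on $w$. On good configurations their cgf is

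$$\equiv(\text{quadratic in }\lambda)+(\text{quadratic in }\mu)-\delta\sum_i\mu_i\,q^*(w\lambda_i), \tag{11}$$

where now $\lambda_i\in\mathbb R^t$.

*Realizing (10).* Put $a=\gamma h^\alpha$ and $b=\gamma h^\eta$. By (6), $\delta\le a^{k-1}b$. Hence $\delta^j\le a^{|\mathbf i|}b^j$ for every term of the last sum in (10).

For each such term with $2\le|\mathbf i|+j\le M$, consider the kernels with $|\mathbf i|+j$ arguments

$$\delta^ja^{-|\mathbf i|}b^{-j}P_{\mathbf ij}(g(x_1),w)\,\psi(\Delta(x)/h).$$

As $w$ and the realization of $g$ vary, these form a family of $h$-kernels with constants independent of $\gamma$. Apply Lemma 1 conditionally on $(g,f)$, independently for different terms. Multiply $|\mathbf i|$ of the fields by $a$, and add them to the coordinates of $\tilde g$ prescribed by $\mathbf i$. Multiply the other $j$ fields by $b$, and add them to $\tilde f$. Also add the mean $\delta P_{\mathbf 01}(g(u),w)$ to $\tilde f$.

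The quadratic kernels from Lemma 1 depend on neither $g$ nor $w$. They contribute constant variances $v_1,\dots,v_t$ to $\tilde g$ and $v_0$ to $\tilde f$, all $O(\gamma^2)$. We now fix $w_c=1+v_c$ for $0\le c\le t$, and set

$$G=g+\tilde g,\qquad m=f+\tilde f.$$

Since $\tilde g/a$ and $\tilde f/b$ are $h$-smooth, the required bounds hold for small $\gamma$. Let $B$ be twice the sum of the rescaled quadratic kernels $Q_l$ that enter $m$.

*Moments.* On a good configuration, the vectors $(\tilde g(u_i)+V_i,\ \tilde f(u_i)+\varepsilon_i)$ are conditionally independent given $(g,f)$. Each has cgf $\equiv$ (10), with $g=g(u_i)$. Undoing the polynomial change of variables shows that $(X_i-g(u_i),\ Y_i-f(u_i))$ has the conditional moments of (9) through order $M/k=M_1$. These moments do not depend on $(g,f)$, so the cumulants in (9) and (11) add. The terms in $q^*$ cancel. What remains are normal cumulants with no mixed terms and with covariance $I+B$ for $(Y_i)$, as required.

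Now take any configuration. Each of the following operations changes the moments through order $M_1$ by $O(\delta)$:

1. Delete $\delta q(X_i)$.
2. Replace $(\tilde g,\tilde f)$ by independent centered normal fields with their quadratic kernels.
3. Replace $f$ by an independent centered normal field with its quadratic kernel.

For the last two operations, this holds because moments are polynomials in bounded cumulants, and each conditional or unconditional cumulant changes by $O(\delta)$. The result is a product law with second factor $N(0,I+B)$, and the moments of its first factor are within $O(\delta)$ of those of $P_X$. ∎

**Proof of Theorem 1**

*The triples.* There are at most $n/4$ cubes, so Step 1 forms at least $n/6$ triples. Condition on the cube containing each observation. By Cauchy–Schwarz, each triple is then kept with probability at least $N_0^{-L}$, independently of the others. Chernoff's inequality shows that, for small $\rho$, each half has at least $\ell/(25\rho^2)$ triples, except with probability $\exp(-\ell)$. From now on condition on the indices $U_i$.

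Since $h\le C(\ell/(n^2\rho^2))^{1/L}$, the definitions give

$$b_k\le C\rho,\qquad b_1\le H^\alpha,\qquad b_{j+1}\le H^\alpha b_j. \tag{12}$$

*The clipped means.* Suppose that the variables being averaged have second moments at most $v$, where $v\ge1$. Clipping changes their means by at most $v\rho$. By Bernstein's inequality, the clipped mean is within $Cv\rho$ of their average expectation, except with probability $2\exp\{-(2K+1)\ell\}$.

Put $\Lambda=\Sigma/2$. A union bound gives $\|\hat\Lambda-\Lambda\|_\infty\le C(h^{2\alpha}+\rho)$. Condition also on $\hat\Lambda$. A second union bound shows that the entries of $\hat A_{ij}$ and $\hat y_i$ are within $C\rho$ and $Cs^2\rho$, respectively, of their average expectations $A_{ij}$ and $y_i$. The total failure probability is at most $C\exp(-\ell)$.

*The expectations.* The vector $X^-$ is $N(d,\Lambda)$ with $\|d\|_\infty\le Ch^\alpha$, and it is independent of $(X^+,X^{(3)})$. For a polynomial $F$,

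$$E\big[\exp(x^TX^--x^T\hat\Lambda x/2)F(X^-)\big]=\exp\{x^Td+x^T(\Lambda-\hat\Lambda)x/2\}\,EF(X^-+\Lambda x).$$

The derivatives of order $j\ge1$ of the first factor on the right are $O(h^{j\alpha}+\rho)$ at zero. Thus, if $F$ has degree at most $r$, boundedly many terms and bounded coefficients,

$$E[\mathrm{He}_iF(X^-)]=\begin{cases}O(h^{(i-r)\alpha}+\rho),&r<i,\\ \Lambda^{\otimes i}\partial^iF+O(h^\alpha+\rho),&r=i.\end{cases} \tag{13}$$

We claim that, with entrywise error bounds and as maps on symmetric tensors,

$$A_{ij}=\begin{cases}O(b_i/b_j+\rho),&j<i,\\ 2\,i!\,\Lambda^{\otimes i}+O(H^\alpha+\rho),&j=i,\\ O(1),&j>i.\end{cases} \tag{14}$$

The last case is immediate. For the others, let $j^-$ be the largest odd integer not exceeding $j$. For a monomial $F$ of degree $j$, the difference $\nabla^-F$ is odd in $X^-$, so it has degree at most $j^-$ in $X^-$.

If $i$ is odd, (14) follows from (13), because $h^{(i-j^-)\alpha}=b_i/b_{j^-}\le b_i/b_j$. If $i$ is even, then $h^{(i-j)\alpha}\le b_i/b_j$, which settles the case $\eta\le\alpha$.

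In the remaining case, Gaussian integration by parts gives

$$E[(X^+-X^{(3)})\nabla^-F\mid X^-]=E(X^+-X^{(3)})\,E[\nabla^-F\mid X^-]+\Lambda\,E[\nabla^-(\partial F)\mid X^-].$$

Here $E(X^+-X^{(3)})=O(H^\alpha)$. Apply (13) with $\mathrm{He}_{i-1}$. The first term contributes $O(H^\alpha h^{(i-1-j^-)\alpha}+\rho)=O(b_i/b_{j^-}+\rho)$, which is $O(H^\alpha+\rho)$ when $j=i$. The second contributes $O(h^{(i-j)\alpha}+\rho)$ when $j<i$. When $j=i$, it gives the leading term in (14) with error $O(h^\alpha+\rho)$. This proves (14).

Taking $F=1$ in (13) shows that $\nabla_im\cdot EI_i=O(b_i+\rho)$ in all three cases. Hence the true tensors satisfy (4) when $C_1$ is large.

*The linear program.* Put $Z_j=\hat\Theta_j-\Theta_j$ and $E_1=\sum_j\omega_j\|Z_j\|_1$. Choose $c$ so that $A^{2K+1}(H^\alpha+\rho)\le1$. We have

$$\omega_i/\omega_j\le\max(A^{j-i}b_j/b_i,\ A^{i-j}).$$

Together with (12) and the definition of the weights, this gives

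$$\frac{\omega_i}{\omega_j}\le\frac1A\quad(j>i),\qquad \Big(\frac{b_i}{b_j}+\rho\Big)\frac{\omega_i}{\omega_j}\le\frac2A\quad(j<i),\qquad \omega_i(b_i+\rho)\le2A^K.$$

Therefore (4) and (14) imply

$$\omega_i\|\Lambda^{\otimes i}Z_i\|_\infty\le C(s^2A^K+E_1/A).$$

By optimality, at least half of $E_1$ comes from the true support. Cauchy–Schwarz and (C2) now give

$$E_1^2\le4s\sum_i\omega_i^2\|Z_i\|_2^2\le Cs\sum_i\omega_i^2\langle Z_i,\Lambda^{\otimes i}Z_i\rangle\le CsE_1(s^2A^K+E_1/A).$$

The constant here does not depend on $C_2$. For $C_2$ large we obtain $E_1\le Cs^3A^K$. Finally, $1/\omega_k\le CA^K\rho$ by (12), and the theorem follows. ∎

**Proof of Theorem 2**

Write $\rho=\rho_k(n,\ell)$, with $\ell=1$ in part (b). Choose $p'=\lfloor p/t\rfloor$ disjoint blocks of $t$ predictors.

First suppose that $\rho=\sqrt{\ell/n}$, and take $G=m=0$. Whichever block is active, the Kullback–Leibler divergence from the pure noise model is at most $Cn\delta^2=o(\ell)$. By Fano's inequality, the average probability of hitting the active block is at most

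$$\frac{o(\ell)+\log2}{\log(p'/D)}\to0.$$

This proves (a), and Pinsker's inequality proves (b).

Now suppose that $\rho>\sqrt{\ell/n}$. Fix $\gamma$ as in Lemma 3, put $H=c_0n^{-1/L}$ with $c_0$ small, and define $h$ by (6). Let $h_*$ solve $n^{-e_k'/L}h_*^{e_k}=\rho$. Then $\rho^2n^2h_*^L=\ell$ and $h_*\le n^{-1/L}$. Since $\delta=o(\rho)$, we have $h=o(h_*)$. Hence

$$h\le H\ \text{ for large }n,\qquad \delta^2n^2h^L=o(\ell). \tag{15}$$

*Step 1: Clusters.* Join two design points if they are within $C_0H$ of each other. For $C_0$ large, locality shows that, given the design, $P$ and $P^0$ factor over the connected components. Choose $c_0$ so that a ball of radius $C_0H$ has volume at most $\exp(-2)/n$.

Fix $b\le3$ design points. There are $b(b+i)^{i-1}$ forests on these roots and $i$ further labelled vertices. So the probability that at least $i$ other points are connected to them is at most

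$$\binom ni\,b(b+i)^{i-1}\,\frac{\exp(-2i)}{n^i}\le\exp(3-i). \tag{16}$$

In particular, with probability tending to one, all components have at most $\log^2n$ points.

The expected number of witnesses is at most

$$Cn^2h^L+Cn^3\sum_{j\ge0}(r_jR_j)^L\le Cn^2h^L,$$

because $r_jR_j=2^{-j/2}hH$. Conditioning on the points of each witness and using (16), we obtain

$$E\sum_{\text{bad components }\mathcal C}|\mathcal C|^{M_1}\le Cn^2h^L. \tag{17}$$

*Step 2: One component.* Consider a component with $N\le\log^2n$ points. Let $\Phi$ be the standard normal law on $\mathbb R^{(t+1)N}$, and let $F,F^0$ be the densities of $P,P^0$ with respect to $\Phi$. Let $\mathcal B$ be the box on which all coordinates are at most $\log n$ in absolute value.

Each of $F,F^0$ is an average of functions $\exp\Xi$, where $\Xi$ is a polynomial of degree at most $2k$. For $F$,

$$\Xi=\sum_i\left\{x_i^TG(u_i)-\tfrac12|G(u_i)|^2+y_im_i-\tfrac12m_i^2\right\},\qquad m_i=m(u_i)+\delta q(x_i).$$

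For $F^0$, the last two terms are replaced by the log density ratio of $N(0,I+B)$ to $N(0,I)$.

The quantities $G,m,\delta$ and the entries of $B$ are $O(n^{-\alpha_0/L})$. So $|\Xi|\le n^{-\alpha_0/(2L)}$ on $\mathcal B$ for large $n$. Taylor expansion to order $M_0$ gives, on $\mathcal B$,

$$F^0\ge\tfrac12,\qquad F-F^0=T+O(n^{-3}),$$

where $T$ is a polynomial of degree at most $M_1$.

Let $\|T\|$ be its norm in $L^2(\Phi)$. Expansion in Hermite polynomials shows that the absolute values of its monomial coefficients sum to at most $CN^{M_1/2}\|T\|$. Under $P$, $P^0$ and $\Phi$, every fixed power of the largest absolute coordinate has integral $O(n^{-10})$ over $\mathcal B^c$, by normal tail bounds.

Let $\beta$ be the largest difference between moments of $P$ and $P^0$ through order $M_1$. Then

$$\tfrac12\|T\|^2\le\int_{\mathcal B}T^2d\Phi\le|E_PT-E_{P^0}T|+Cn^{-3}\|T\|\le C(N^{M_1/2}\beta+n^{-3})\|T\|.$$

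Consequently,

$$\int_{\mathcal B}\frac{F^2}{F^0}\,d\Phi=\int_{\mathcal B}\frac{(F-F^0)^2}{F^0}\,d\Phi+2P(\mathcal B)-P^0(\mathcal B)\le1+CN^{M_1}\beta^2+Cn^{-6}.$$

By Lemma 3, $\beta=0$ for good components and $\beta=O(\delta)$ for bad ones.

*Step 3: The whole sample.* Let $\mathcal B_n$ be the product of the boxes, so that $P(\mathcal B_n^c)+P^0(\mathcal B_n^c)\to0$. When all components have at most $\log^2n$ points, multiplying the bounds gives

$$\int_{\mathcal B_n}\Big(\frac{dP}{dP^0}\Big)^2dP^0\le\exp\Omega,\qquad \Omega=C\delta^2\sum_{\text{bad }\mathcal C}|\mathcal C|^{M_1}+Cn^{-5}. \tag{18}$$

By (15), (17) and Markov's inequality, $\Omega=o_p(\ell)$.

Define the mixture $\mathbf P_a$ as follows. Block $a$ is active, and its mean function and $m$ are drawn from Lemma 3. Every other block receives an independent copy of $G$, and leftover predictors have mean zero. This is a mixture over $\mathcal F(\delta q)$.

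Under the reference law $\mathbf P^0$, the design and predictors have the same law as under $\mathbf P_a$. Given the design, the response vector is an independent $N(0,I+B)$ vector. This law does not depend on $a$, and $d\mathbf P_a/d\mathbf P^0$ is $dP/dP^0$ evaluated at block $a$ and the responses.

Let $E_a$ be the event that $\hat{\mathcal M}$ meets block $a$. At most $D$ of these events occur. Conditionally on the design, (18) and Cauchy–Schwarz give

$$\frac1{p'}\sum_a\mathbf P_a(E_a)\le o(1)+\sqrt{\exp(\Omega)\,D/p'}.$$

With probability tending to one, $\Omega\le\ell/2$, and the right side is then $o(1)+C\exp(-\ell/4)$. An infimum over models is at most the mixture average, so (a) follows.

In (b), $\Omega\to0$ in probability, so (18) shows that the total variation distance between $\mathbf P_1$ and $\mathbf P^0$ tends to zero. Changing the signs of the responses preserves $\mathbf P^0$ and turns $\mathbf P_1$ into a mixture over $\mathcal F(-\delta q)$. The total variation distance between the two mixtures therefore tends to zero, which proves (b). ∎

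**Proof of the Corollaries**

In Corollary 1, $\rho_k(n,\ell)=n^{-\xi_k^*+o(1)}$ whenever $\ell\asymp\log p$. For (a), apply Theorem 1 and threshold at $n^{-\xi_{min}}/2$. For (b), apply Theorem 2(a) with $q(x)=x+\dots+x^k$ and $\delta=n^{-\xi_{min}}$.

For (c), under complete heredity the support of $\Theta_K$ determines all the other supports, and the models used in (b) with $k=K$ are completely hereditary. Under strong heredity, use (a) for every $k$, the inequality $\xi_k^*\ge\xi_1^*$, and (b) with $k=1$.

Corollary 2 follows from Theorem 1 with a large constant $\ell$, and from Theorem 2(b) with $q(x)=x^k$. ∎

## References

[1] Xia, Y., Yan, L. (2022). Variable selection based on profile forward selection of partial linear models with interactive terms. International Journal of Statistical Distributions and Applications, 8 (1): 14-23.

[2] Engle, R., Granger, C., Rice, J., and Weiss, A. (1986). Semiparametric estimates of the relation between weather and electricity sales. Journal of the American Statistical Association, 81 (394): 310-320.

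[3] Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. Journal of the American Statistical Association, 104 (488): 1512-1524.

[4] Liang, H., Wang, H., and Tsai, C. (2012). Profiled forward regression for ultrahigh dimensional variable screening in semiparametric partially linear models. Statistica Sinica, 22 (2): 531-554.

[5] Hao, N., Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. Journal of the American Statistical Association, 109 (507): 1285-1301.

[6] Kozbur, D. (2017). Sharp convergence rates for forward regression in high-dimensional sparse linear models. arXiv:1702.01000.

[7] Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric minimax rates. Electronic Journal of Statistics, 3: 1305-1321.

[8] Shen, Y., Gao, C., Witten, D., and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. The Annals of Statistics, 48 (6): 3589-3618.

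[9] Han, F., Ren, Z., and Zhu, Y. (2017). Pairwise difference estimation of high dimensional partially linear model. arXiv:1705.08930.

[10] Aronow, P. M., Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

[11] Mackey, L., Syrgkanis, V., and Zadik, I. (2018). Orthogonal machine learning: power and limitations. Proceedings of the 35th International Conference on Machine Learning.

[12] Jin, J., Mackey, L., and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

[13] Candès, E., Tao, T. (2007). The Dantzig selector: statistical estimation when p is much larger than n. The Annals of Statistics, 35 (6): 2313-2351.

[14] Leonov, V. P., Shiryaev, A. N. (1959). On a method of calculation of semi-invariants. Theory of Probability and Its Applications, 4 (3): 319-329.
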